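# Individual Information and the Limits of Sorting in Market Entry Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Duffy and Hopkins showed that stochastic fictitious play sorts the players of a market entry game into entrants and outsiders, whether or not individual actions are revealed. We ask how far this result extends when beliefs are finite combinations of moving averages. Capacity is not an integer and choice is sufficiently precise. If each player weights the histories of all her opponents alike, which requires only aggregate information, play converges to a mixed equilibrium with probability zero. If weights may depend on the opponent, a mixed equilibrium with $k$ mixing players is a limit with positive probability, for suitable weights, exactly when $k$ is odd. Our main result is that the smallest relative change in the equal weights of fictitious play that achieves this is of order $1/\sqrt k$, with absolute constants in both bounds. Thus, with an odd number $N$ of players, changing each weight by a fraction $O(1/\sqrt N)$ can replace sorting by symmetric mixed play.

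*Journal of Economic Literature* classification numbers: C72, D83.

Keywords: Market Entry Games, Fictitious Play, Sorting, Information.

## 1 Introduction

When identical people decide independently whether to use a facility that loses value as it fills, they must somehow come to do different things. Market entry games are the simplest model of this problem. They have pure equilibria, in which the roles are divided, and many mixed equilibria, in which some or all of the players keep randomizing. Duffy and Hopkins (2001), henceforth DH, showed that learning selects the first kind. They call this outcome *sorting*.

DH also found that subjects behave differently when shown who entered, and not just how many. None of their models uses this information. Indeed, by their Proposition 5, fictitious players who keep a separate record on each rival sort just as those who record only totals do. Such players, however, give every observation exactly the same weight. How much of this uniformity is needed? What if a player is a little more attentive to the recent behavior of some rivals than of others? Is the prediction more or less robust in a large market?

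We keep the logit choice rule of DH and let beliefs be weighted averages, built from finitely many moving averages. This leaves the steady states unchanged, and beliefs about a stationary opponent still converge to the truth. We assume, as DH do, that capacity is not an integer and that choice is sufficiently precise. For an equilibrium in which $k\ge2$ players mix, we obtain three results.

First, the equilibrium is a limit with probability zero if weights do not depend on the identity of the opponent. If $k$ is even, this holds for all weights.

Second, if $k$ is odd, there are weights within a factor $1\pm C/\sqrt k$ of equal weights under which it is a limit with positive probability. Here $C$ is an absolute constant. For the symmetric equilibrium, the probability is close to one when priors are symmetric and firmly held.

Third, this order cannot be improved. With weights within a factor $1\pm1/(60\sqrt k)$ of equal weights, the probability is again zero.

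We also show that sorting can fail with positive weights in every such game with three or more players. Our examples are tuned to the game and to the precision of choice. Our negative results exclude mixed limits, but do not assert that play converges.

The convergence of ordinary stochastic fictitious play extends to all potential games (Hofbauer and Sandholm, 2002). Benaïm, Hofbauer and Hopkins (2009) study the effect of a common rate of forgetting. Closest to this paper is the work on higher order learning. Shamma and Arslan (2005) stabilize mixed equilibria by letting players extrapolate trends. Toonsi and Shamma (2023, 2025) show that any regular, completely mixed equilibrium can be stabilized by rules with auxiliary states. They also show that in a $2\times2$ coordination game such rules must be internally unstable, and Abdelraouf, Gupta and Shamma (2026) give further limitations. We borrow the use of transfer functions from this literature. The rules in the last three papers respond only to payoffs, so in an entry game they use only aggregate information. To our knowledge, neither the effect of individual information nor the size of the departure from fictitious play needed for stability has been determined before.

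Several ingredients are classical. The obstruction for even $k$ is the familiar index condition for stability (Demichelis and Ritzberger, 2003; see also Du, 2026). Our example is analogous to gyroscopic stabilization in mechanics (Thomson and Tait, 1879), and uses the discrepancy theorem of Spencer (1985). The lower bound combines the integral formulas of Bode (1945) and Freudenberg and Looze (1985) with a determinant inequality.

## 2 The Game

Each of $N\ge2$ players enters ($\delta^i=1$) or stays out ($\delta^i=0$). Staying out pays $v$. Entry pays $v+r(c-m)$, where $m$ is the number of entrants, $r>0$, and the capacity $c\in(1,N)$ is not an integer. If entry probabilities are $y=(y^1,\dots,y^N)$, player $i$'s expected gain from entry is $r\Delta_i(y)$, where
$$\Delta_i(y)=c-1-\sum_{j\ne i}y^j .$$

### 2.1 Nash Equilibria

Fix a Nash equilibrium. Let $K$ be the set of *mixers*, the players with $0<y^i<1$, and let $k=|K|$. Since $\Delta_i=0$ for each mixer, all mixers use the same probability $p$. Since $c$ is not an integer, $k\neq1$. If $k\ge2$ and $e$ other players enter for certain, then $p=(c-1-e)/(k-1)$. There are therefore finitely many equilibria, and in each the players outside $K$ have strict preferences.

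### 2.2 Perturbed Equilibria

For a precision $\beta>0$, let $Y(x)=1/(1+\exp(-\beta rx))$. A *perturbed equilibrium* $\hat y$ satisfies $\hat y^i=Y(\Delta_i(\hat y))$ for all $i$. For large $\beta$ there is exactly one near each Nash equilibrium, and there are no others (Lemma 1 in the Appendix). We give $\hat y$ the same $K$ and $k$ as the nearby Nash equilibrium, and call it *mixed* if $k\ge2$. Play *sorts* if it converges to a perturbed equilibrium with $k=0$.

The sensitivity of player $i$ at $\hat y$ is
$$L_i=\beta r\,\hat y^i(1-\hat y^i).$$
The mixers share a common value $L$, which is of order $\beta$. For the other players, $L_i$ is exponentially small in $\beta$.

## 3 Varieties of Fictitious Play

### 3.1 Weighted Beliefs

The game is played in periods $n=n_0,n_0+1,\dots$, where $n_0\ge1$ measures the weight on priors. For a rate $\rho\geq1$, define a moving average of player $j$'s actions by
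$$a^j_{n+1}(\rho)=a^j_n(\rho)+\frac{\rho}{n+\rho}\big(\delta^j_n-a^j_n(\rho)\big).\tag{1}$$
All of $j$'s averages start from a prior in $[0,1]$. The rate $\rho=1$ gives the empirical frequency, and larger rates favor recent periods.

Player $i$'s belief about $j$ combines finitely many of these averages:
$$z^j_{in}=\sum_\rho\theta_{ij\rho}\,a^j_n(\rho),\qquad \sum_\rho\theta_{ij\rho}=1 .$$
Given the history, players enter independently with probabilities
$$y^i_n=Y\Big(c-1-\sum_{j\ne i}z^j_{in}\Big).\tag{2}$$

For large $n$, the weight that $i$ gives to $j$'s action in period $xn$ is asymptotically $w_{ij}(x)/n$, where
$$w_{ij}(x)=\sum_\rho\theta_{ij\rho}\,\rho x^{\rho-1},\qquad 0<x\le1 .$$
Any polynomial with integral one is a possible weight profile. We allow negative weights, which only strengthens our negative results. The model in DH's Proposition 5 is $w_{ij}\equiv1$. We measure the departure from it by the *distortion*
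$$\varepsilon=\max_{i\ne j}\ \sup_x|w_{ij}(x)-1|.$$

### 3.2 Aggregate and Individual Information

Call the weights *anonymous* if, for each $i$, the profile $w_{ij}$ does not depend on $j$. Different players may still use entirely different profiles. With anonymous weights, the sum in (2) can be computed from the number of entrants and the player's own actions. This is what subjects knew in DH's aggregate information treatment. Other weights require knowing who entered, as in their full information treatment.

## 4 Learning Dynamics

The expected motion of (1), in logarithmic time, is
$$\dot a^j(\rho)=\rho\big(y^j(a)-a^j(\rho)\big).\tag{3}$$
Whatever the weights, its rest points are given by $a^j(\rho)=\hat y^j$, with $\hat y$ a perturbed equilibrium. The weights affect only stability.

Below, $\hat y$ is the perturbed equilibrium near a given Nash equilibrium with $k\ge2$ mixers. Propositions 1–3 hold for all $\beta$ above a bound that depends only on $N$, $c$ and $r$. For the symmetric equilibrium, $k=N$, it is enough that $\beta rp(1-p)\ge5$, where $p=(c-1)/(N-1)$. In that case $\beta$ need not grow with the market if capacity grows in proportion. All proofs are in the Appendix.

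We begin with two cases in which DH's exclusion of mixed limits survives any distortion.

**Proposition 1** *Let $\beta$ be sufficiently large. If the weights are anonymous, or if $k$ is even, then $\Pr\{\lim_n y_n=\hat y\}=0$.*

To see what can happen otherwise, recall why fictitious play sorts. A mixer who has entered more than the others has faced less entry by her rivals, and so enters more still. The differences between mixers form a space of dimension $k-1$, on which the dynamics expand at a rate of about $\lambda=L-1$.

Now suppose that $i$ slightly overweights $j$'s recent actions, while $j$ slightly underweights those of $i$. A suitable pattern of such biases rotates the space of differences. When $k-1$ is even, every direction can be rotated at once. In our example the unstable eigenvalue $\lambda$ is replaced by $-\lambda e^{\pm\mathrm i\pi/3}$.

**Proposition 2** *There is an absolute constant $C$ with the following property. Let $k$ be odd and $\beta$ sufficiently large. Then there are weights with distortion at most $C/\sqrt k$ for which $\Pr\{\lim_n y_n=\hat y\}>0$, for all priors and all $n_0$. If $k=N$ and the same fixed prior is held about every player, this probability tends to one as $n_0\to\infty$.*

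The example uses three moving averages, with rates $1$, $\lambda/2$ and $2\lambda$. The bound on the weights holds exactly in every period, so they are positive once $k>C^2$. If $k$ is a prime congruent to 3 modulo 4, one can take $C=2.6$.

Small biases suffice because the force behind sorting is the effect of one player's own action, whatever the size of the market. Biases of size $\varepsilon$ toward $k$ rivals, with balanced signs, have a combined effect of order $\varepsilon\sqrt k$. Biases with aligned signs can have an effect of order $\varepsilon k$, though only in a few directions. One might hope to exploit this, using elaborate weight profiles, to succeed with a still smaller distortion. The next result rules that out, for any number of moving averages.

**Proposition 3** *Let $\beta$ be sufficiently large. If the distortion is at most $1/(60\sqrt k)$, then $\Pr\{\lim_n y_n=\hat y\}=0$. In particular, if it is at most $1/(60\sqrt N)$, then with probability one play sorts if it converges at all.*

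For small $k$, the weights of Proposition 2 may be negative. This can be avoided by perturbing a recency weighted rule instead of ordinary fictitious play. The resulting example also shows that approximate anonymity is not enough in Proposition 1.

**Proposition 4** *Let $k$ be odd and $0<\eta<1$. For $\beta$ sufficiently large, depending also on $\eta$, there are positive increasing profiles $w_{ij}$, all within a factor $1\pm\eta$ of a single profile, for which $\Pr\{\lim_n y_n=\hat y\}>0$ for all priors and all $n_0$.*

## 5 Equilibrium Predictions

Every game with $N\ge3$ has an equilibrium with three mixers: take $e=\min\{\lfloor c\rfloor-1,N-3\}$ in Section 2.1. So in every such game, for large $\beta$, there are positive weights under which sorting fails with positive probability.

Table 1 applies Propositions 1 and 4 to DH's experimental game, in which $N=6$ and $c=2.1$. The two mixed equilibria that DH compare with their data have four and six mixers. For large $\beta$, neither is a possible limit under any weights.

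*Table 1: Is the equilibrium a limit with positive probability for some weights ($\beta$ large)?*

| Mixers | Nash entry probability | Anonymous weights | Opponent-specific weights |
|---|---|---|---|
| 2 | .100 | No | No |
| 3 | .550 or .050 | No | Yes |
| 4 | .367 or .033 | No | No |
| 5 | .275 or .025 | No | Yes |
| 6 | .220 | No | No |

## 6 Conclusions

The irrelevance of individual information to fictitious play in entry games depends on treating all opponents' histories alike. Once that assumption is relaxed, revealing who entered enlarges the set of possible limits by exactly the equilibria with an odd number of mixers. The distortion required is of order $1/\sqrt k$, so the prediction of sorting is least robust in large markets.

These results do not explain why DH's subjects sorted faster with full information. In our examples the effect runs the other way. We also leave open whether distortions below the threshold of Proposition 3 can prevent sorting by producing cycles.

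## Appendix

We first justify the description of perturbed equilibria. We then reduce each proposition to a statement about an $N\times N$ matrix.

**Lemma 1** *For large $\beta$ there is exactly one perturbed equilibrium near each Nash equilibrium, and there are no others. At a mixed one, the mixers share a value $L$. As $\beta\to\infty$, we have $L\to\infty$, and $L_iL_j\to0$ unless both $i$ and $j$ are mixers.*

**Proof:** Put $\tau=1/(\beta r)$. Near a Nash equilibrium, write a mixer's equation as $\Delta_i(y)=\tau\log(y^i/(1-y^i))$. For any other player $\Delta_i\ne0$, so $Y(\Delta_i(y))$ extends smoothly to $\tau\le0$ as the constant 0 or 1. At $\tau=0$ the Jacobian in $y$ is block triangular. Its diagonal blocks are the identity and, up to sign, the $k\times k$ matrix with zero diagonal and ones elsewhere. The latter is invertible because $k\ne1$.

The implicit function theorem gives local existence and uniqueness. Uniqueness forces the mixers' probabilities to be equal. There are no other perturbed equilibria, since any limit of them as $\beta\to\infty$ is a Nash equilibrium. Finally, $L/\beta\to rp(1-p)$, while the remaining $L_i$ decay exponentially. ∎

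The symmetric perturbed equilibrium exists for every $\beta$, and its entry probability lies between $p$ and $1/2$. So $\beta rp(1-p)\ge5$ implies $L\ge5$. This is all that the proofs below need when $k=N$.

For $\operatorname{Re}s\ge0$, define
$$\tilde w_{ij}(s)=\int_0^1x^sw_{ij}(x)\,dx=\sum_\rho\theta_{ij\rho}\frac{\rho}{s+\rho}.$$
A tilde will denote this transform for other functions too. Let $\tilde W(s)$ be the matrix with these entries and zero diagonal, let $D=\operatorname{diag}(L_i)$, and put
$$X(s)=I+D^{1/2}\,\tilde W(s)\,D^{1/2}.$$
This matrix is similar to $I+D\tilde W(s)$. Write $\hat a$ for the rest point of (3) corresponding to $\hat y$. Write $E_n$ and $\Pr_n$ for conditioning on the history before period $n$.

**Lemma 2** *(a) If $X(s)$ is singular for some $s$ with $\operatorname{Re}s>0$, then $\Pr\{y_n\to\hat y\}=0$.*

*(b) If $X(s)$ is nonsingular whenever $\operatorname{Re}s\ge0$, then $\Pr\{y_n\to\hat y\}>0$. Moreover, there are a positive definite quadratic form $Q$ and a constant $C_1$, independent of $n_0$, such that*
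$$\Pr{}_n\{\lim_l y_l=\hat y\}\ge1-Q(a_n-\hat a)-C_1/n.\tag{4}$$

**Proof:** The martingale $\sum_n\rho(\delta^j_n-y^j_n)/(n+\rho)$ is bounded in mean square, and so converges. It follows from (1) that, almost surely, if $y_n\to y$ then $a^j_n(\rho)\to y^j$ for all $j$ and $\rho$. In particular, by (2), any limit of $y_n$ is a perturbed equilibrium.

Let $f$ be the vector field (3) and $A$ its Jacobian at $\hat a$. Then
$$(Ax)^j(\rho)=\rho\big(\xi_j-x^j(\rho)\big),\qquad \xi_i=-L_i\sum_{j\ne i}\sum_\rho\theta_{ij\rho}x^j(\rho).$$
For $\operatorname{Re}s\ge0$, the equation $Ax=sx$ is equivalent to $x^j(\rho)=\rho\xi_j/(s+\rho)$ together with $(I+D\tilde W(s))\xi=0$. So $s$ is an eigenvalue of $A$ exactly when $X(s)$ is singular.

Let $b_j$ be the vector with entry $\rho$ in each coordinate $(j,\rho)$ and zeros elsewhere. Then
$$a_{n+1}-a_n=\frac1n\Big(f(a_n)+\sum_j(\delta^j_n-y^j_n)b_j\Big)+O(n^{-2}).\tag{5}$$

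*(a)* The noise in (5) need not span the state space, so Theorem 1 of Pemantle (1990) does not apply directly. We adapt his argument; compare Brandière and Duflo (1996).

Let $\Pi$ be the spectral projection for the eigenvalues of $A$ with positive real part. Let $\ell$ be a left eigenvector for one such eigenvalue $s$. If $\ell b_j=0$ for all $j$, then $\ell A=s\ell$ reduces to $(s+\rho)\ell^j(\rho)=0$ in every coordinate, which is impossible. Hence $\Pi b_j\ne0$ for some $j$.

By the center-stable manifold theorem (Kelley, 1967), the smooth field $f$ has a locally invariant $C^3$ manifold through $\hat a$, tangent to $\ker\Pi$. Writing it as a graph, we obtain a $C^3$ map $U$ into the range of $\Pi$ that vanishes exactly on the manifold and has derivative $U'(\hat a)=\Pi$. By invariance, $U'f$ vanishes where $U$ does. Therefore $U'(a)f(a)=\Lambda(a)U(a)$, where $\Lambda$ is continuous and $\Lambda(\hat a)$ is the restriction of $A$ to the range of $\Pi$. Choose an inner product and $\kappa>0$ such that $\langle\Lambda(a)x,x\rangle\ge\kappa|x|^2$ for $a$ near $\hat a$.

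Taylor's formula and (5) give
$$U(a_{n+1})=\big(I+\Lambda(a_n)/n\big)U(a_n)+\zeta_n/n+O(n^{-2}),$$
with $\zeta_n$ bounded and $E_n\zeta_n=0$. Actions are conditionally independent, $\hat y$ is interior, and some $\Pi b_j$ is nonzero. So $E_n|\zeta_n|^2\ge2\gamma^2$ near $\hat a$, for some $\gamma>0$.

Put $V_n=|U(a_n)|$. There are then a constant $C_2$ and a small ball $\mathcal N$ around $\hat a$ such that, for large $n$ and $a_n\in\mathcal N$,
$$E_nV_{n+1}\ge\Big(1+\frac\kappa n\Big)V_n-\frac{C_2}{n^2},\qquad E_nV_{n+1}^2\ge V_n^2+\frac{\gamma^2}{n^2},\qquad|V_{n+1}-V_n|\le\frac{C_2}n.\tag{6}$$
In the second inequality, errors of order $V_n/n^2+1/n^3$ have been absorbed by taking $\mathcal N$ small and $n$ large.

Fix a large $n$ and put $\alpha=\gamma/(2\sqrt n)$. Let $\nu$ be the first time $l\geq n$ at which $a_l\notin\mathcal N$ or $V_l\ge\alpha$. The last two inequalities in (6) give
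$$(\gamma^2/n)\Pr{}_n\{\nu=\infty\}\le(\alpha+C_2/n)^2 .$$
Hence $\Pr_n\{\nu<\infty\}\ge1/2$.

Suppose $a_\nu\in\mathcal N$. Until the process leaves $\mathcal N$, the first inequality in (6) gives
$$V_l\ge\alpha+Z_l-\frac{2C_2}n+\kappa\sum_{j=\nu}^{l-1}\frac{V_j}j .$$
Here $Z$ is a martingale, started from zero at time $\nu$ and stopped on exit, with variance at most $2C_2^2/n$. Apply Doob's inequality to $(t-Z_l)^2$ and optimize over $t>0$. This shows that $Z$ stays above $-\alpha/2$ with conditional probability at least $\gamma^2/(\gamma^2+32C_2^2)$. On that event $V_l\ge\alpha/4$ until exit. Exit must then occur, since otherwise the last sum would diverge while $V_l$ stayed bounded.

Thus $\Pr_n\{a_l\in\mathcal N\text{ for all }l\ge n\}$ is bounded away from one for all large $n$. By Lévy's zero–one law, the probability of eventually remaining in $\mathcal N$ is zero. This proves (a).

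*(b)* All eigenvalues of $A$ have negative real part, so (3) has a local quadratic Liapunov function $Q$. Write $Q_n=Q(a_n-\hat a)$. After rescaling $Q$, there are constants $\kappa,C_1>0$ such that
$$E_nQ_{n+1}\le(1-\kappa/n)Q_n+C_1/(2n^2)\quad\text{whenever }Q_n<1 .$$
So $Q_l+\frac12C_1\sum_{j\ge l}j^{-2}$, stopped when $Q_l\ge1$, is a nonnegative supermartingale. Starting at time $n$, it is stopped with probability at most $Q_n+C_1/n$. If it is never stopped, then almost surely $Q_l$ converges and $\sum_lQ_l/l<\infty$, so $Q_l\to0$. This proves (4).

There is a sequence of action profiles along which $a_n\to\hat a$. Indeed, almost every independent sequence with means $\hat y$ has this property. Every finite history has positive probability under (2), so the right side of (4) is positive with positive probability for some $n$. ∎

**Proof of Proposition 1:** Let $J$ be the $N\times N$ matrix of ones and $B=J-I$, so that $B^{-1}=J/(N-1)-I$. With anonymous weights, $\tilde W(s)=G(s)B$, where $G(s)$ is diagonal, $G(0)=I$, and $G(s)\to0$ as $s\to\infty$. Hence
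$$I+D\tilde W(s)=\big(B^{-1}+DG(s)\big)B.$$

For real $s\ge0$, the matrix $B^{-1}+DG(s)$ is real, symmetric and continuous in $s$. At $s=0$ its $K\times K$ block is $(L-1)I+J/(N-1)$, which is positive definite. So it has at least $k\ge2$ positive eigenvalues for small $s$. For large $s$ it has exactly one, as $B^{-1}$ does. It is therefore singular at some $s>0$, and Lemma 2(a) applies.

For arbitrary weights, $X(0)=I+D^{1/2}BD^{1/2}$. By Lemma 1,
$$L^{-k}\det X(0)\to(-1)^{k-1}(k-1)\quad\text{as }\beta\to\infty.$$
When $k=N$, we have exactly $\det X(0)=(1-L)^{N-1}(1+(N-1)L)$. So $\det X(0)<0$ for even $k$. Since $\det X(s)\to1$ as $s\to\infty$, Lemma 2(a) applies again. ∎

Both examples use the following matrix.

**Lemma 3** *For every odd $k\geq3$ there is a real skew-symmetric $k\times k$ matrix $T$ with $T\mathbf 1=0$, all of whose other eigenvalues are $\pm\mathrm i$, such that $|T_{ij}|\le\min\{1,C_0/\sqrt k\}$. Here $C_0$ is an absolute constant.*

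**Proof:** Put $q=(k-1)/2$. For signs $\sigma_1,\dots,\sigma_q$, let
$$T_{ij}=\frac2k\sum_{l=1}^q\sigma_l\sin\frac{2\pi l(i-j)}k .$$
This circulant matrix is skew-symmetric, with entries at most one in absolute value. Its eigenvalue is $0$ at frequency zero and $\mp\mathrm i\sigma_l$ at frequency $\pm l$.

Spencer (1985) proved that there is an absolute constant $C'$ such that, for any $q\times q$ matrix $S$ with entries in $[-1,1]$, some sign vector $\sigma$ has $\|S\sigma\|_\infty\le C'\sqrt q$. Apply this to $S_{jl}=\sin(2\pi jl/k)$. Every off-diagonal entry of $T$ is $\pm2/k$ times an entry of $S\sigma$, which gives the bound. ∎

If $k$ is a prime congruent to 3 modulo 4, one may instead take $T_{ij}=\chi(i-j)/\sqrt k$, where $\chi$ is the Legendre symbol. The eigenvalues follow from the quadratic Gauss sum.

**Proof of Proposition 2:** Index $T$ by the mixers, and let $\lambda=L-1\ge4$. Define
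$$h_\rho(x)=\frac{\rho x^{\rho-1}-1}{\rho-1},\qquad h=\frac{\sqrt3\,\lambda}L\Big(\tfrac12h_{\lambda/2}+h_{2\lambda}\Big).$$
Put $w_{ij}=1+T_{ij}h$ for distinct mixers, and $w_{ij}=1$ for all other pairs. Each $h_\rho$ has integral zero, so these profiles are admissible. For $\rho\ge2$ we have $|h_\rho|\le1$. The distortion is therefore at most
$$\tfrac{3\sqrt3}2\max|T_{ij}|\le2.6\,C_0/\sqrt k .$$

The same bound holds for the exact weights. The weight of period $l$ in $a_{n+1}(\rho)$, divided by its weight in $a_{n+1}(1)$, is $\rho\prod_{j=l}^n(j+1)/(j+\rho)$. Like $\rho x^{\rho-1}$, this lies in $[0,\rho]$, as does the corresponding ratio for the prior.

Since $\tilde h_\rho(s)=s/((s+1)(s+\rho))$, we have
$$L\tilde h(s)=\frac{3\sqrt3\,\lambda s(s+\lambda)}{(s+1)(2s+\lambda)(s+2\lambda)}.$$
The $K\times K$ block of $X(s)$ is
$$I+\frac L{s+1}(J-I)+L\tilde h(s)T ,$$
where $I$ and $J$ are now $k\times k$. This matrix is normal, because $JT=TJ=0$. Its eigenvalue on $\mathbf 1$ is $1+L(k-1)/(s+1)$, which has modulus at least one when $\operatorname{Re}s\ge0$. Its other eigenvalues are
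$$\frac{s-\lambda}{s+1}\pm\mathrm iL\tilde h(s)=\frac{(s+\lambda e^{\pm\mathrm i\pi/3})^3}{(s+1)(s+\lambda/2)(s+2\lambda)}.\tag{7}$$
To check (7), multiply by $(s+1)(2s+\lambda)(s+2\lambda)$. Both sides become
$$2s^3+3\lambda s^2-3\lambda^2s-2\lambda^3\pm3\sqrt3\,\mathrm i\,(\lambda s^2+\lambda^2s).$$

For $\operatorname{Re}s\ge0$, the number $R=|s+\lambda e^{\pm\mathrm i\pi/3}|$ is at least $\lambda/2$. Each factor in the denominator on the right of (7) has modulus at most $R+2\lambda\le5R$. The inverse of the block thus has norm at most 125.

Outside this block, $X(s)$ differs from the identity by entries of modulus at most $\sqrt{L_iL_j}$. These tend to zero by Lemma 1. So for large $\beta$, $X(s)$ is nonsingular throughout $\operatorname{Re}s\ge0$, and Lemma 2(b) applies.

Finally, let $k=N$ and let the priors be equal. Since $T\mathbf 1=0$, the solution $a(t)$ of (3) that starts at the priors remains symmetric across players. Its rate-one average obeys
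$$\dot x=Y(c-1-(N-1)x)-x.$$
The right side is strictly decreasing, so $x$ converges to the symmetric perturbed equilibrium. The other averages follow, and $a(t)\to\hat a$.

For fixed $t$, equation (5) and the inequalities of Doob and Gronwall give $a_{\lceil n_0e^t\rceil}\to a(t)$ in probability as $n_0\to\infty$. By (4),
$$\liminf_{n_0\to\infty}\Pr\{y_n\to\hat y\}\ge1-Q(a(t)-\hat a).$$
Now let $t\to\infty$. ∎

**Proof of Proposition 3:** We compare $\det X$ with the determinant for undistorted play among the mixers. Stability would force their ratio to be large somewhere, and a small distortion does not allow this.

*Step 1: rescaling.* Take $L>2$, and regard $X$ as a function of $u=(1+s)/L$. Let $B_K$ be the $N\times N$ matrix with entry one for pairs of distinct mixers and zero elsewhere. Substituting $x=e^{-t/L}$ in the definition of $\tilde w_{ij}$ gives
$$X=X_0(u)+\mathcal H(u),\qquad X_0(u)=I+\frac{B_K}u,\qquad\mathcal H(u)=\int_0^\infty e^{-ut}H(t)\,dt .$$
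The matrix $H(t)$ has zero diagonal. For distinct mixers, $H_{ij}(t)=w_{ij}(e^{-t/L})-1$. For other pairs, $H_{ij}(t)=\sqrt{L_iL_j}\,w_{ij}(e^{-t/L})/L$.

Write $\|\cdot\|$ for the Frobenius norm and put $d=1/50$. By Lemma 1, for large $\beta$ and uniformly over the weights under consideration,
$$\|H(t)\|^2\le k(k-1)\varepsilon^2+o(1)\le(k-1)d^2.\tag{8}$$
The $o(1)$ term is absent when $k=N$.

If $\operatorname{Re}u\ge1/2$, then $\operatorname{Re}s>0$. By Lemma 2(a), it is enough to show that $\det X$ vanishes somewhere in the half-plane $\operatorname{Re}u\ge1/2$. Suppose that it does not.

*Step 2: an identity.* We have $\det X_0=(1-1/u)^{k-1}(1+(k-1)/u)$. Define the rational functions
$$F(u)=\frac{\det X}{\det X_0},\qquad\Phi(u)=F(u)\,(1-1/u)^{k-1}.$$
The poles of $X$ lie at $u=(1-\rho)/L\le0$. So $\Phi$ has neither zeros nor poles in the closed half-plane. On its boundary, $|\Phi|=|F|$.

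Both $X-I$ and $X_0-I$ have zero trace and are $O(1/u)$ at infinity. Hence
$$F=1+O(u^{-2}),\qquad\Phi=1-(k-1)/u+O(u^{-2}).$$
Thus $\log|\Phi|$ is bounded and harmonic on the half-plane, and $\varphi(t)=\log|F(\frac12+\mathrm it)|$ is integrable. Poisson's formula gives, for $x>0$,
$$\log|\Phi(\tfrac12+x)|=\frac1\pi\int_{-\infty}^\infty\frac{x\,\varphi(t)}{x^2+t^2}\,dt .$$
Multiplying by $x$ and letting $x\to\infty$ yields $\frac1\pi\int\varphi=-(k-1)$. Setting $x=1$ yields
$$\log|F(\tfrac32)|-(k-1)\log3=\frac1\pi\int_{-\infty}^\infty\frac{\varphi(t)}{1+t^2}\,dt.$$
Together these give
$$(k-1)(\log3-1)=\log|F(\tfrac32)|+\frac1\pi\int_{-\infty}^\infty\frac{t^2}{1+t^2}\,\varphi(t)\,dt.\tag{9}$$

*Step 3: bounding the right side.* Put $E=X_0^{-1}\mathcal H$, so that $F=\det(I+E)$. Applying $\log x\le x-1$ to the eigenvalues of $(I+E)^*(I+E)$ gives
$$\log|F|\le|\operatorname{tr}E|+\tfrac12\|E\|^2.\tag{10}$$

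The matrix $X_0^{-1}$ is normal, with eigenvalues among $u/(u-1)$, $u/(u+k-1)$ and $1$. It equals a diagonal matrix minus
$$\frac{ku}{(u-1)(u+k-1)}\,P,$$
where $P$ is the orthogonal projection onto the indicator vector of $K$. Since $\mathcal H$ has zero diagonal and $\|P\|=1$,
$$|\operatorname{tr}E|\le\frac{k|u|}{|u-1|\,|u+k-1|}\,\|\mathcal H\| .$$

At $u=3/2$, both $|\operatorname{tr}E|$ and $\|E\|$ are at most $3\|\mathcal H\|$. By (8), this is at most $2d\sqrt{k-1}$. Hence
$$\log|F(\tfrac32)|\le2d\sqrt{k-1}+2d^2(k-1).$$

On the line $u=\frac12+\mathrm it$, we have $\|E\|\le\|\mathcal H\|$ and $|\operatorname{tr}E|\le k\|\mathcal H\|/|u+k-1|$. Plancherel's theorem and (8) give $\int\|\mathcal H\|^2dt\le2\pi(k-1)d^2$, and direct integration gives
$$\int_{-\infty}^\infty\frac{k^2}{|u+k-1|^2}\,dt=\frac{\pi k^2}{k-1/2}.$$
By (10) and the Cauchy–Schwarz inequality, the last term of (9) is at most $\sqrt2\,kd+(k-1)d^2$.

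Divide (9) by $k-1$ and use $k\ge2$. We obtain
$$\log3-1\le(2+2\sqrt2)d+3d^2<0.098 .$$
But $\log3-1>0.0986$, a contradiction.

The last sentence of the proposition follows because $k\le N$, there are finitely many mixed perturbed equilibria, and almost surely any limit of play is a perturbed equilibrium. ∎

**Proof of Proposition 4:** Take $L\ge2$ and an even integer $M\ge32L/\eta$. Use the rates $\rho_l=2^l$ for $l=1,\dots,M$. Let $e_l=-1$ for $l\le M/2$ and $e_l=1$ otherwise. Extend the matrix $T$ of Lemma 3 by zeros outside $K\times K$, and put
$$\theta_{ij\rho_l}=(1+\eta T_{ij}e_l)/M .$$
These coefficients are positive and sum to one. Every profile is therefore positive and increasing. It is also within a factor $1\pm\eta$ of the profile whose coefficients are all $1/M$.

Define
$$g(s)=\frac1M\sum_l\frac{\rho_l}{s+\rho_l},\qquad\psi(s)=\frac1M\sum_l\frac{e_l\rho_l}{s+\rho_l}.$$
The $K\times K$ block of $X(s)$ is the normal matrix $I+Lg(J-I)+\eta L\psi T$. Its eigenvalues are $1+L(k-1)g$ and $1-Lg\pm\mathrm i\eta L\psi$. For $\operatorname{Re}s\ge0$ we have $\operatorname{Re}g\ge0$, so the first has modulus at least one.

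If $\rho_l>|s|$, then $\rho_l/(s+\rho_l)$ is within $|s|/\rho_l$ of one. Otherwise it is within $\rho_l/|s|$ of zero. These errors sum to at most 4. Let $t$ be the fraction of the rates that exceed $|s|$. Then
$$|g-t|\le4/M,\qquad|\psi-\min\{t,1-t\}|\le4/M.$$
The remaining eigenvalues are thus within $8L/M\le\eta/4$ of
$$1-Lt\pm\mathrm i\eta L\min\{t,1-t\}.$$
If $L\min\{t,1-t\}\ge1/2$, the imaginary part of this number has modulus at least $\eta/2$. Otherwise $Lt<1/2$ or $Lt>3/2$, and its real part has modulus at least $1/2$. So the inverse of the block has norm at most $4/\eta$.

Positive coefficients give $|\tilde w_{ij}(s)|\le1$. By Lemma 1, the entries of $X(s)-I$ outside the block therefore tend to zero uniformly as $\beta\to\infty$. For large $\beta$, $X(s)$ is nonsingular on $\operatorname{Re}s\ge0$, and Lemma 2(b) completes the proof. ∎
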